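\documentclass{article}
\usepackage[in]{fullpage}
\usepackage[numbers]{natbib}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xcolor,framed}
\usepackage{hyperref}
\colorlet{shadecolor}{orange!15}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Block}{\operatorname{Block}}

\title{Signed Finite Horizon Stepsizes Make the Primal-Dual Method\\ Polynomial on Generic Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-time systems often solve linear programs (LPs) with a fixed constraint matrix $A$ and changing vectors $(b,c)$, under a fixed iteration budget. Zhang, Rybin and Luo asked how to design the stepsizes of the projected primal-dual method for a given budget. They proved a square-root gain in the condition number when the constraint $x\ge0$ is absent. We show that the condition number can be removed from the iteration count altogether, with the constraint in place, if the primal and dual stepsizes may differ, may be negative, and may depend on $A$. For almost every $A\in\R^{m\times n}$ with $8\le m\le n$, one sequence of $\poly(n,\log(1/\epsilon))$ pairs of scalar stepsizes takes the method from the origin to KKT error $\epsilon$, simultaneously for all real $(b,c)$ for which the LP is solvable. The error is relative to the size of $c$ and of a solution. For rational $A$ in this class, the stepsizes can be computed in polynomial time. Any LP of full row rank enters the class after adding $\mathcal O(n)$ redundant variables and constraints and applying a random diagonal rescaling. The proof shows that stepsizes alone can program the iteration to evaluate Boolean circuits. The resulting rule needs very high precision and is not meant for practical use.
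\end{abstract}

\section{Introduction}

Stepsizes are the cheapest part of a first-order method to change. They need no extra memory and no extra matrix-vector products. They are also usually thought to have limited power. Young's stepsizes for quadratic minimization replace the condition number $\kappa$ by $\sqrt\kappa$ \citep{young}, and the silver stepsizes replace it by about $\kappa^{0.786}$ on smooth strongly convex problems \citep{silver,bok}. In both cases a power of $\kappa$ remains.

For linear programming (LP), this dependence separates first-order methods from the ellipsoid and interior point methods. The known iteration bounds for first-order LP solvers are polynomial in $1/\epsilon$, in a Hoffman constant, or in a circuit imbalance \citep{restart,cole}. These quantities can be exponential in the length of the input.

\citet{zrl} proposed {\it finite horizon optimization}: fix the number of iterations $T$ in advance, give up asymptotic guarantees, and tune the method for the $T$-th iterate alone. Their main case is the projected primal-dual method for LP. They observed a substantial speed-up on real instances, and they proved an $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ bound for the problem without the constraint $x\ge0$. This leaves open how much a finite horizon rule can achieve on an actual LP.

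We study the question when the constraint matrix $A$ is known in advance and $(b,c)$ is not. Optimal power flow on a fixed grid, one of the motivating examples in \citep{zrl}, has this form. We allow different primal and dual stepsizes of either sign, as \citet{slingshot} do for unconstrained min-max problems. Our contributions are the following.

\begin{itemize}
\item {\bf A horizon with no condition number.} For every generic $A$ with at least $8$ rows, a predetermined rule of length $\poly(n,\log(1/\epsilon))$ takes the method from the origin to relative KKT error $\epsilon$ on every solvable instance $(b,c)$ (Theorem~\ref{thm_main}). The polynomial does not depend on $A$. There is no averaging, restart, momentum or adaptivity, and no nondegeneracy assumption on $(b,c)$.
\item {\bf Genericity from diagonal rescaling.} Almost every matrix is generic. So is almost every diagonal rescaling of a matrix that has full row rank, connected rows and no parallel columns (Theorem~\ref{thm_scaling}). Sparse matrices are therefore covered.
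\item {\bf Polynomial time.} For rational generic $A$ with at least $8$ rows, the rule can be computed in polynomial time. After a simple reformulation and a random rescaling, the primal-dual method with predetermined signed stepsizes becomes a polynomial-time algorithm for solvable LPs with integer data, in exact arithmetic (Corollary~\ref{cor_all}).
\end{itemize}

The rule works by making the iteration simulate a known polynomial-time algorithm. It therefore gives no new bound for LP itself. It shows how much power lies in the choice of stepsizes.

\subsection{Notations}
\begin{itemize}
\item {\bf Matrices.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, and $\adj$ for the adjugate. The thin singular value decomposition (SVD) of $A\in\R^{m\times n}$ is $A=U\Sigma V^\top=\sum_{k=1}^m\sigma_ku_kv_k^\top$, in any order. We set $\lambda_k=\sigma_k^2$ and $\Lambda=\Sigma^2$, and $v_{kj}$ is the $j$-th entry of $v_k$.
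\item {\bf Vectors and sets.} We write $[n]=\{1,\dots,n\}$, and $x^+$, $x^-=(-x)^+$ and $|x|$ are taken entrywise. The $e_i$ are the unit vectors and $\mathbf 1$ is the all-ones vector. For $J\subseteq[n]$, let $I_J=\sum_{j\in J}e_je_j^\top$. Logarithms are to base $2$.
\end{itemize}

\subsection{Finite Horizon Optimization with a Fixed Matrix}

The framework of \citep{zrl} minimizes, over the hyperparameters, the worst-case error at iteration $T$ over a class of problems and a set of initial points. Here the class consists of all solvable LPs with a given matrix $A$, the initial point is the origin, and the hyperparameters are $2T$ real numbers.

\paragraph{Goal.} We want this minimax error to be at most $\epsilon$ for a horizon $T$ that depends only on $n$ and $\log(1/\epsilon)$.

\paragraph{Challenges.} Without the projection, a method that knows the $m$ singular values can cancel the error modes one at a time. Two difficulties arise with the projection.
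\begin{itemize}
\item {\bf First: exponentially many spectra.} The relevant singular values belong to the optimal basis of $A$. There can be $\binom nm$ bases, and a predetermined rule does not know which one is optimal.
\item {\bf Second: no free memory.} A scalar stepsize moves all coordinates at once. The dual iterate must also end up holding the answer, so none of its coordinates can be set aside for intermediate results.
\end{itemize}
We treat the projection as a resource. Placed between two polynomial filters, it adds the absolute value of one spectral coordinate of the dual iterate to another. This operation is enough to evaluate circuits. It is also invertible, so coordinates can be borrowed as workspace and then restored. Algorithm~\ref{algo} summarizes the construction.

\begin{algorithm}[h]
\caption{Signed finite horizon stepsize rule}
\label{algo}
\begin{algorithmic}[1]
\STATE Input $A$, the penalty $\beta$ and the accuracy $\epsilon$. The vectors $b$ and $c$ are not inputs.
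\STATE Compute the SVD of $A$ and build Boolean circuits for the regularized problem \eqref{eq_reg} (Lemma~\ref{lem_reg}).
\STATE Translate the circuits into instructions on the spectral coordinates (Lemmas~\ref{lem_read} and~\ref{lem_circuit}).
\STATE Expand the instructions into the basic moves \eqref{eq_moves} (Lemmas~\ref{lem_gates} and~\ref{lem_borrow}).
\STATE Expand the moves into stepsizes (Lemma~\ref{lem_sim}), append one final block \eqref{eq_block}, and return the list.
\end{algorithmic}
\end{algorithm}

\section{Main Methods}

\subsection{LP Formulation and Algorithm}

Let $A\in\R^{m\times n}$ have rank $m$, and consider
\begin{equation}\label{eq_lp}
\min_{x\in\R^n}\ c^\top x\qquad\text{s.t.}\quad Ax=b,\quad x\ge0 .
\end{equation}
We call $(b,c)$ {\it solvable} if \eqref{eq_lp} has an optimal solution. In that case there is an optimal pair $(x^*,y^*)$, characterized by
\[
Ax^*=b,\qquad x^*\ge0,\qquad s^*:=c+A^\top y^*\ge0,\qquad (s^*)^\top x^*=0 .
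\]
The primal-dual method is projected gradient descent-ascent on the augmented Lagrangian $c^\top x+y^\top(Ax-b)+\frac\beta2\|Ax-b\|^2$:
\begin{equation}\label{eq_pd}
\begin{cases}
x^{t+1}=\Big(x^t-\eta_t\big(c+A^\top y^t+\beta A^\top(Ax^t-b)\big)\Big)^+,\\[2pt]
y^{t+1}=y^t+\nu_t(Ax^t-b),
\end{cases}
\qquad x^0=0,\quad y^0=0 .
\end{equation}
The penalty $\beta$ is fixed and arbitrary. The method of \citep{zrl} is the case $\eta_t=\nu_t$. Our question is the following.

\begin{snugshade}
\begin{center}
Given $A$ and $\epsilon$, how short can a rule $\{(\eta_t,\nu_t)\}_{t<T}$ be if it must work for every solvable $(b,c)$?
\end{center}
\end{snugshade}

\subsection{Signed Finite Horizon Stepsize Rule}

{\bf Step 1: registers.} Let $s=c+A^\top y$ be the reduced cost, and define
\[
\xi=V^\top s,\qquad \bar b=\Sigma^{-1}U^\top b,\qquad \bar c=c-VV^\top c,\qquad d=(\bar b,\bar c)\in\R^{m+n}.
\]
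Then
\begin{equation}\label{eq_coord}
s=\bar c+V\xi,\qquad V^\top\bar c=0,\qquad Ax-b=U\Sigma(V^\top x-\bar b).
\end{equation}
The map $y\mapsto\xi$ is an affine bijection. We call $\xi_1,\dots,\xi_m$ the {\it registers} and $d$ the {\it data}.

{\bf Step 2: basic moves.} Let $\Block(\eta,\nu)$ denote three iterations of \eqref{eq_pd} with the stepsize pairs
\[
(0,-\beta),\qquad(\eta,\beta-\nu),\qquad(0,\nu).
\]
Start it at $(x,y)$ with $x\ge0$, and put $r=Ax-b$. The first iteration gives $(x,y-\beta r)$, where the primal gradient equals $s$. The second gives $(x',y-\nu r)$ with $x'=(x-\eta s)^+$. The third gives $(x',y+\nu A(x'-x))$. Hence
\begin{equation}\label{eq_block}
\Block(\eta,\nu):\qquad x'=(x-\eta s)^+,\qquad \xi'=\xi+\nu\Lambda V^\top(x'-x).
\end{equation}
With tiny $\eta$ and large $\nu$, the vector $x$ stays negligible while the registers change. In this way we will realize three {\it basic moves}, for any $\alpha\in\R$:
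\begin{equation}\label{eq_moves}
\mathsf L_\alpha:\ \xi\mapsto\xi-\alpha\Lambda\xi,\qquad
\mathsf N_\alpha:\ \xi\mapsto\xi+\alpha\Lambda V^\top(\bar c+V\xi)^+,\qquad
\mathsf B_\alpha:\ \xi\mapsto\xi+\alpha\Lambda\bar b .
\end{equation}

{\bf Step 3: the target.} The last iterate is continuous in $(b,c)$, whereas an optimal pair in general is not. We therefore aim at a regularized solution. For $0<\tau\le\frac12$ and any $d\in\R^{m+n}$, define
\begin{equation}\label{eq_reg}
\xi_\tau(d)=\arg\min_{\xi\in\R^m}\ \frac\tau2\|\xi\|^2+\bar b^\top\xi+\frac1{2\tau}\|(\bar c+V\xi)^-\|^2,
\qquad s_\tau=\bar c+V\xi_\tau,\qquad x_\tau=\frac{s_\tau^-}\tau .
\end{equation}
The basic moves will bring the registers close to $\xi_\tau(d)$. A final $\Block(1/\tau,0)$ then moves $x$ from near $0$ to near $x_\tau$.

\section{Theoretical Guarantee for the Stepsize Rule}

Let $\mathcal E$ be the set of the matrices $I_J$ with $\emptyset\ne J\subsetneq[n]$ and the matrices $e_ie_j^\top-e_je_i^\top$ with $i\ne j$ in $[n]$.

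\begin{defn}
A matrix $A\in\R^{m\times n}$ of rank $m$ is {\bf generic} if its singular values are distinct and $v_k^\top Ev_l\ne0$ for all $k\ne l$ and all $E\in\mathcal E$.
\end{defn}

We measure errors relative to
\[
D=\|x^*\|+\|s^*\|+\|c\|,
\]
where $(x^*,y^*)$ is any optimal pair. Primal feasibility is measured by $\|A^\dagger(Ax-b)\|$, the distance from $x$ to the affine space $\{Ax=b\}$. We first note that the horizon must grow with the dimension. The argument is the standard one based on a chain of coordinates, as in \citep{ouyang}.

\begin{prop}[Lower bound on the horizon]\label{prop_lower}
For each $m\ge2$ there are a generic $A\in\R^{m\times m}$ and a solvable $(b,c)$ such that $\|A^\dagger(Ax^T-b)\|\ge D/(2\sqrt m)>0$ for every $T<m$ and all real stepsizes.
\end{prop}

Our main result is that a polynomial in the dimension and $\log(1/\epsilon)$ is enough.

\begin{thm}[Upper bound on the horizon]\label{thm_main}
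There is an absolute constant $C$ with the following property. Let $A\in\R^{m\times n}$ be generic with $m\ge8$, let $\beta\in\R$, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] There are $T\le(n\log(2/\epsilon))^C$ and real stepsizes $\{(\eta_t,\nu_t)\}_{t<T}$, depending only on $(A,\beta,\epsilon)$, such that for every solvable $(b,c)\in\R^m\times\R^n$ the last iterate of \eqref{eq_pd} satisfies
\begin{equation}\label{eq_kkt}
\|A^\dagger(Ax^T-b)\|\le\epsilon D,\qquad
\|(c+A^\top y^T)^-\|\le\epsilon D,\qquad
|c^\top x^T+b^\top y^T|\le\epsilon D^2 .
\end{equation}
\item[(ii)] If $A$, $\beta$ and $\epsilon$ are rational, then such stepsizes can be chosen rational and computed in time polynomial in the encoding length of $(A,\beta,\epsilon)$.
\end{enumerate}
\end{thm}

The conditioning of $A$ affects the size and precision of the stepsizes, but not their number. This is consistent with the oracle lower bounds for first-order methods \citep{ouyang,restart}, which let the dimension grow with $T$.

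Sparse or symmetric matrices need not be generic. The next result shows that diagonal rescaling, a standard preprocessing step in LP solvers \citep{pdlp}, repairs this. Call two rows {\it adjacent} if some column is nonzero in both. We say that $A$ has {\it connected rows} if the resulting graph is connected.

\begin{thm}[Rescaling gives genericity]\label{thm_scaling}
Let $A\in\R^{m\times n}$ have rank $m\ge2$, connected rows, and pairwise linearly independent columns. Then $\diag(p)A\diag(q)$ is generic for all positive $(p,q)\in\R^m\times\R^n$ outside the zero set of a nonzero polynomial of degree at most $2^{n+4}m^3$. Moreover, for $2\le m\le n$, almost every matrix in $\R^{m\times n}$ is generic.
\end{thm}

Any LP of full row rank can be made to meet these hypotheses. Add nonnegative variables $x'\in\R^n$ and $x''\in\R$ of zero cost, and impose
\begin{equation}\label{eq_ext}
Ax=b,\qquad x-x'=0,\qquad \mathbf 1^\top x'-x''=0 .
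\end{equation}
Repeat this if there are still fewer than $8$ rows. We call the result the {\it extended LP}.

\begin{cor}[Polynomial time for LPs with integer data]\label{cor_all}
Let $A\in\mathbb Z^{m\times n}$ have rank $m$, let $\beta$ and $\epsilon\in(0,1)$ be rational, and let $\ell\in\mathbb N$. A randomized algorithm that sees only $(A,\beta,\epsilon,\ell)$ computes a diagonal rescaling of the extended LP and a rule of signed rational stepsizes. It runs in time polynomial in $\ell$ and the encoding length of $(A,\beta,\epsilon)$. With probability at least $1-2^{-n}$, the following holds simultaneously for all solvable integer $(b,c)$ with entries in $[-2^\ell,2^\ell]$. When \eqref{eq_pd} is run on the rescaled extended LP, all iterates have polynomial encoding length, and the last one, read in the original variables, is within distance $\epsilon$ of an optimal pair of \eqref{eq_lp}.
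\end{cor}

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{prop_lower}}

Take the system $x_1=1$, $x_i-x_{i-1}=0$ for $2\le i\le m$, with $c=0$. By Theorem~\ref{thm_scaling}, some rescaling with factors in $[1,2]$ makes its matrix generic. The matrix is lower bidiagonal and $b$ is a multiple of $e_1$. By induction, $x^t$ and $y^t$ are supported on the first $t$ coordinates, so $x_m^T=0$ for $T<m$. The unique feasible point $x^*$ has positive entries within a factor $2$ of each other, and $s^*=0$. Hence $\|A^\dagger(Ax^T-b)\|=\|x^T-x^*\|\ge x_m^*\ge D/(2\sqrt m)$. \qed

\subsection{Proof of Theorem \ref{thm_main}(i)}

The proof has five steps. The lemmas are proved in Sections~\ref{sec_sim}--\ref{sec_reg}.
\begin{itemize}
\item {\bf Step 1.} The iteration can simulate any sequence of basic moves.
\item {\bf Step 2.} Basic moves can act on individual registers and borrow them as workspace.
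\item {\bf Step 3.} The registers can read the data and evaluate a Boolean circuit on it.
\item {\bf Step 4.} Small circuits compute the regularized solution, so the registers can reach it.
\item {\bf Step 5.} The resulting iterate has small KKT error.
\end{itemize}

Fix $\chi\in(0,1]$ with $|v_k^\top Ev_l|\ge\chi$ for all $k\ne l$ and $E\in\mathcal E$. Taking $E=I_{\{j\}}$ shows that $|v_{kj}|\ge\chi$ for all $k,j$. Call register $k$ {\it mixed} if $v_k$ has entries of both signs. By orthogonality, at most one register is not mixed. If there is one, we label it $m$ and choose signs so that $v_m>0$. We call this the {\it positive case}. It occurs, for example, when $A$ is entrywise positive.

\paragraph{Step 1.} A {\it word} is a composition of basic moves, viewed as a map $(\xi,d)\mapsto\xi'$.

\begin{lem}\label{lem_sim}
For every word $W$ of $S$ moves and every $\delta>0$, there is a list of at most $6S$ stepsize pairs with the following property. For every $(\xi,d)$, the iteration started at $x=0$ with registers $\xi$ ends at a point $(x',\xi')$ with $\|x'\|+\|\xi'-W(\xi,d)\|\le\delta\|(\xi,d)\|$.
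\end{lem}

\paragraph{Step 2.} All maps below are Lipschitz and positively homogeneous in $(\xi,d)$. Such a map has {\it cost at most $S$} if it is a limit, uniformly on the unit ball, of words with at most $S$ moves. Costs add under composition. A uniform limit of maps of cost at most $S$ again has cost at most $S$. The sizes of the coefficients play no role in the cost.

Suppose $g(\xi,d)$ does not depend on $\xi_k$. We say that $g$ {\it can be added to register $k$} at cost $S$ if, for every $\alpha\in\R$, the instruction $\xi_k\leftarrow\xi_k+\alpha g(\xi,d)$ has cost at most $S$. This instruction leaves the other registers unchanged.

\begin{lem}\label{lem_gates}
Each of the following has cost $\mathcal O(m)$:
\begin{enumerate}
\item[(a)] multiplying $\xi$ by any diagonal matrix, and in particular the reset $\xi_k\leftarrow0$;
\item[(b)] adding $\bar b_k$ to register $k$;
\item[(c)] adding $v_k^\top\big(\theta\bar c+\sum_{l\ne k}a_l\xi_lv_l\big)^+$ to register $k$, for any $\theta\in\{0,1\}$ and $a_l\in\R$;
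\item[(d)] adding $|\xi_l|$ to register $k$, for any mixed $l\ne k$.
\end{enumerate}
\end{lem}

A {\it routine} is a sequence of resets and additions. Its cost is the sum of their costs. It {\it avoids} register $k$ if none of its instructions changes $\xi_k$ or depends on $\xi_k$. This refers to the instructions as maps, not to the words that approximate them.

\begin{lem}\label{lem_borrow}
Let $l$ be mixed and $k\ne l$.
\begin{enumerate}
\item[(a)] The value $\xi_l$ can be added to register $k$ at cost $\mathcal O(m)$.
\item[(b)] If a routine of cost $S$ avoids register $k$ and leaves $f(\xi,d)$ in register $l$, then $f$ and $|f|$ can be added to register $k$ at cost $2S+\mathcal O(m)$.
\end{enumerate}
\end{lem}

The point of (b) is that the routine may overwrite other registers, while the resulting addition does not.

Call a function of $d$ alone {\it accessible} if it can be added to every register. Lemma~\ref{lem_borrow}(b) gives three rules.
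\begin{itemize}
\item If $f(d)$ can be added to one mixed register $l$, then $f$ is accessible. (Use the routine that resets $l$ and adds $f$ to it.)
\item If a routine avoids some mixed register and leaves $f(d)$ in a mixed register, then $f$ is accessible.
\item Absolute values and linear combinations of accessible functions are accessible.
\end{itemize}
In each rule, the new cost is at most a constant times the total cost of the ingredients, plus $\mathcal O(m)$.

\paragraph{Step 3.} The iteration starts at the origin and is homogeneous, so it has no constants available. We first extract a unit of scale $\rho$ from the data, and then use it to read the data.

\begin{lem}\label{lem_read}
There is an accessible function $\rho$ such that, whenever $V^\top\bar c=0$,
\begin{equation}\label{eq_rho}
\rho(d)\ge
\begin{cases}
\|\bar b\|+\|V^\top\bar c^{\,+}\|&\text{if all registers are mixed},\\
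\|(\bar b_1,\dots,\bar b_{m-1})\|+\|\bar c\|&\text{in the positive case}.
\end{cases}
\end{equation}
For every $\delta_0>0$ there are accessible functions $\tilde d_1,\dots,\tilde d_{m+n}$ such that $\tilde d=d$ whenever $\rho(d)\ge\delta_0\|d\|$. Each of these functions has cost $\mathcal O(mn)$.
\end{lem}

\begin{lem}\label{lem_circuit}
Let $N=m+n$, let $\tilde d$ be as in Lemma~\ref{lem_read}, and let $f:\R^N\to\R$ be positively homogeneous and $L$-Lipschitz. Suppose that a NAND circuit with $S$ wires, including its inputs, maps the binary digits of each $j\in\{0,\dots,2^{q+1}\}^N$ to those of a number within $\delta_1$ of $f(2^{-q}j-\mathbf 1)$. Then there is an accessible function $\tilde f$ of cost $\poly(n,S)$ such that, for all $d$,
\[
|\tilde f(d)-f(\tilde d)|\le\big(\delta_1+L\sqrt N\,2^{-q}\big)\|\tilde d\|_1 .
\]
\end{lem}

\paragraph{Step 4.} We need three facts about the target \eqref{eq_reg}.

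\begin{lem}\label{lem_reg}
Let $\tau\le\frac12$ be a power of two.
\begin{enumerate}
\item[(a)] The map $\xi_\tau$ is positively homogeneous and $2/\tau^2$-Lipschitz. It satisfies $V^\top x_\tau-\bar b=\tau\xi_\tau$ and $\|\xi_\tau\|\le(\|\bar b\|+\|V^\top\bar c^{\,-}\|)/\tau^2$.
\item[(b)] If $(b,c)$ is solvable, then $\|(x_\tau,\xi_\tau)\|\le D$.
\item[(c)] On the grid $2^{-q}\mathbb Z^{m+n}\cap[-1,1]^{m+n}$, the map $\xi_\tau$ is computed to any accuracy $\delta_1\in(0,1)$ by a Boolean circuit of size $\poly(n,q,\log(1/(\tau\delta_1)))$.
\end{enumerate}
\end{lem}

Let $\tau$ be the power of two in $(\epsilon/32,\epsilon/16]$, and put
\[
F(d)=\xi_\tau(d)+\frac{\tau}{1+\tau^2}\,\bar b,\qquad L=\frac3{\tau^2},\qquad \delta=\frac{\tau^2}{2m}.
\]
The map $F$ is $L$-Lipschitz. We claim that, for solvable $(b,c)$,
\begin{equation}\label{eq_Fbound}
\|F(d)\|\le L\rho(d).
\end{equation}
If all registers are mixed, this follows from Lemma~\ref{lem_reg}(a) and \eqref{eq_rho}, because $V^\top\bar c^{\,-}=V^\top\bar c^{\,+}$. In the positive case, $\bar b_m=v_m^\top x^*\ge0$. For the data $(\bar b_me_m,0)$ and $t\ge0$, the objective in \eqref{eq_reg} has gradient $(\bar b_m-\tau t-t/\tau)e_m$ at $\xi=-te_m$. This vanishes at $t=\tau\bar b_m/(1+\tau^2)$. Hence $F(\bar b_me_m,0)=0$, and \eqref{eq_Fbound} follows from the Lipschitz bound and \eqref{eq_rho}.

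Apply Lemma~\ref{lem_read} with $\delta_0=\delta/(2L)$. Then apply Lemmas~\ref{lem_circuit} and~\ref{lem_reg}(c) to each coordinate $F_k$, with $q$ and $\log(1/\delta_1)$ of order $\log(n/\epsilon)$. We obtain accessible functions $\tilde F_k$ of cost $\poly(n,\log(1/\epsilon))$ with $|\tilde F_k(d)-F_k(\tilde d)|\le\delta\|\tilde d\|$. The function
\[
\hat F_k=\tfrac12\big(|\tilde F_k+L\rho|-|\tilde F_k-L\rho|\big)
\]
is the projection of $\tilde F_k$ onto $[-L\rho,L\rho]$, and it is accessible. For solvable $(b,c)$ we have
\begin{equation}\label{eq_Fhat}
|\hat F_k(d)-F_k(d)|\le\delta\|d\| .
\end{equation}
Indeed, if $\rho\ge\delta_0\|d\|$, then $\tilde d=d$, and by \eqref{eq_Fbound} the projection does not increase the error. Otherwise both numbers lie in $[-L\rho,L\rho]$, so they differ by at most $2L\delta_0\|d\|=\delta\|d\|$.

Now reset all registers, and add $\hat F_k-\tau\bar b_k/(1+\tau^2)$ to register $k$ for each $k$. This map has cost $\poly(n,\log(1/\epsilon))$. The initial state satisfies $\|(\xi^0,\bar c)\|=\|c\|$ and $\bar b=V^\top x^*$, so $\|(\xi^0,d)\|\le D$. By \eqref{eq_Fhat}, the result is within $\tau^2D/2$ of $\xi_\tau$. Approximate the map by a word, and the word by stepsizes using Lemma~\ref{lem_sim}. With small enough approximation errors, the iteration reaches a point with
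\[
\|x\|\le\tau^2D,\qquad\|\xi-\xi_\tau\|\le\tau^2D .
\]

\paragraph{Step 5.} Append $\Block(1/\tau,0)$. It leaves $\xi$ unchanged and sets $x^T=(x-s/\tau)^+$. Therefore
\[
\|s^T-s_\tau\|=\|\xi^T-\xi_\tau\|\le\tau^2D,\qquad\|x^T-x_\tau\|\le2\tau D .
\]
By Lemma~\ref{lem_reg}(b), each of $\|x^T\|$, $\|\xi^T\|$ and $\|s_\tau\|$ is at most $2D$. Using \eqref{eq_coord} and Lemma~\ref{lem_reg}(a), we get
\[
\|A^\dagger(Ax^T-b)\|=\|V^\top x^T-\bar b\|\le3\tau D,\qquad
\|(s^T)^-\|\le\tau\|x_\tau\|+\tau^2D\le2\tau D .
\]
Since $s_\tau^\top x_\tau=-\tau\|x_\tau\|^2$, we also have $|\langle s^T,x^T\rangle|\le\tau D^2+2\tau^2D^2+4\tau D^2\le7\tau D^2$. Finally,
\[
c^\top x^T+b^\top y^T=\langle s^T,x^T\rangle-\langle\xi^T-V^\top c,\ V^\top x^T-\bar b\rangle,
\]
which is at most $7\tau D^2+3D\cdot3\tau D=16\tau D^2$ in absolute value. This proves \eqref{eq_kkt}. No choice in the construction depended on $(b,c)$, and no cost depended on $\chi$ or on the singular values. \qed

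\subsection{Proof of Lemma \ref{lem_sim}}\label{sec_sim}

We realize each move with a parameter $h\in(0,1]$, starting from any $x\ge0$.
\begin{itemize}
\item For $\mathsf L_\alpha$, use $\Block(-h,0)$ and then $\Block(h,\alpha/h)$. The first block gives $x_1=(x+hs)^+$ and leaves $s$ unchanged. Since $x_1-hs\ge x\ge0$, {\it the projection in the second block is inactive}. Thus $x_2-x_1=-hs$, and $\xi'=\xi-\alpha\Lambda\xi$ exactly. Also $x_2=\max\{x,-hs\}$.
\item For $\mathsf N_\alpha$, use $\Block(-h,\alpha/h)$. Then $(x'-x)/h=\max\{s,-x/h\}$, which is within $\|x\|/h$ of $s^+$.
\item For $\mathsf B_\alpha$, use the single pair $(0,-\alpha)$. Then $\xi'=\xi+\alpha\Lambda\bar b-\alpha\Lambda V^\top x$.
\end{itemize}
In each case the error in $\xi'$ is at most $|\alpha|\|\Lambda\|\|x\|/h$, and $\|x\|$ grows by at most $h\|s\|$.

By homogeneity, assume $\|(\xi,d)\|=1$. Take $h\le\frac12$ and use the parameter $h_i=h^{S+1-i}$ for the $i$-th move. Let $M-1$ bound $\|s\|$ along the exact word, uniformly in $(\xi,d)$. As long as the accumulated error is at most $1$, the vector $x$ before move $i$ satisfies
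\[
\|x\|\le M\sum_{j<i}h_j\le2Mh\,h_i .
\]
So move $i$ has error at most $2M|\alpha_i|\|\Lambda\|h$. Later moves multiply this error by their Lipschitz constants, which do not depend on $h$. For small $h$, induction shows that the accumulated error is $\mathcal O(h)$ throughout. At the end $\|x\|\le2Mh$. \qed

\subsection{Proof of Lemma \ref{lem_gates}}

All limits are taken as $h\downarrow0$, and each has error $\mathcal O(h)$ on the unit ball.

(a) Let the desired diagonal entries be $a_1,\dots,a_m$, and put
\[
\omega_k=-\frac{a_k}{\lambda_k\prod_{l\ne k}(1-\lambda_k/\lambda_l)} .
\]
Apply $\mathsf L_\alpha$ with $\alpha=(1-h\omega_l)/\lambda_l$ for each $l\in[m]$, and then with $\alpha=1/h$. Register $k$ is multiplied by
\[
(h-\lambda_k)\,\omega_k\prod_{l\ne k}\Big(1-(1-h\omega_l)\frac{\lambda_k}{\lambda_l}\Big).
\]
This is a polynomial in $h$ whose value at $h=0$ is $a_k$.

(b) Let $\Gamma$ be the identity matrix with its $k$-th diagonal entry replaced by $h$. The map $\Gamma^{-1}\circ\mathsf B_{h\alpha/\lambda_k}\circ\Gamma$ adds $\alpha\bar b_k$ to register $k$ and $\mathcal O(h)$ to the others.

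(c) Let $\Gamma$ be diagonal with $\Gamma_{kk}=h^2$, and with $|\Gamma_{ll}|\ge h$ and $|\Gamma_{ll}-a_l|\le2h$ for $l\ne k$. Then
\[
\Gamma^{-1}\circ\mathsf N_{h^2\alpha/\lambda_k}\circ\Gamma:\quad
\xi\mapsto\xi+\frac{h^2\alpha}{\lambda_k}\,\Gamma^{-1}\Lambda V^\top(\bar c+V\Gamma\xi)^+ .
\]
Register $k$ increases by $\alpha v_k^\top(\bar c+V\Gamma\xi)^+$, and the others change by $\mathcal O(h)$. The limit is the case $\theta=1$. Replacing $(a_l,\alpha)$ by $(a_l/h,h\alpha)$ in that case and taking a second limit gives $\theta=0$.

(d) We have $(\xi_lv_l)^+=\xi_l^+v_l^++\xi_l^-v_l^-$. Orthogonality gives $v_k^\top v_l^+=v_k^\top v_l^-$. Hence
\[
v_k^\top(\xi_lv_l)^+=|\xi_l|\;v_k^\top I_Jv_l,\qquad J=\{j:v_{lj}>0\}.
\]
Since $l$ is mixed, $I_J\in\mathcal E$ and the coefficient is nonzero. Now apply (c) with $\theta=0$. \qed

\subsection{Proof of Lemma \ref{lem_borrow}}

We first prove (b) for $|f|$. Let $W$ be the routine. Replace each reset $\xi_j\leftarrow0$ by $\xi_j\leftarrow h\xi_j$, and call the result $W_h$. Each instruction of $W_h$ has an inverse of the same cost: an addition is inverted by negating its coefficient, and a multiplication by $h$ by a multiplication by $1/h$. Let $f_h$ be the value that $W_h$ leaves in register $l$. Since $W_h$ avoids register $k$, the composition
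\[
W_h^{-1}\circ\big(\xi_k\leftarrow\xi_k+\alpha|\xi_l|\big)\circ W_h
\]
is exactly the instruction $\xi_k\leftarrow\xi_k+\alpha|f_h|$. It has cost $2S+\mathcal O(m)$.

Changing the resets one at a time shows that $|f_h-f|\le hM\|(\xi,d)\|$ for $h\le1$. Here $M$ is the number of resets times the product of the Lipschitz constants of the additions, viewed as maps of $(\xi,d)$. Letting $h\downarrow0$ proves the claim for $|f|$.

For (a), choose a mixed $j\notin\{k,l\}$. The routine
\[
\xi_j\leftarrow0,\qquad\xi_j\leftarrow\xi_j+|\xi_l|,\qquad\xi_l\leftarrow\xi_l+|\xi_j|
\]
leaves the nonnegative number $\xi_l+|\xi_l|$ in register $l$. So this number can be added to register $k$. Subtracting $|\xi_l|$ by Lemma~\ref{lem_gates}(d) proves (a). Repeating the first argument with $\xi_l$ in place of $|\xi_l|$ proves (b) for $f$. \qed

\subsection{Proof of Lemma \ref{lem_read}}

\paragraph{The unit of scale.} By Lemma~\ref{lem_gates}(b,c), both $\bar b_k$ and $v_k^\top\bar c^{\,+}$ can be added to register $k$. They are therefore accessible when $k$ is mixed. If all registers are mixed, take $\rho=\|\bar b\|_1+\|V^\top\bar c^{\,+}\|_1$.

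In the positive case, define
\[
\gamma=v_m^\top\bar c^{\,+},\qquad g(t)=v_1^\top(\bar c-tv_m)^+,\qquad t_i=\frac{i\gamma}{n+1}\quad(0\le i\le n+1).
\]
Each $g(t_i)$ is accessible: reset registers $1$ and $m$, add $\gamma$ to register $m$, and apply Lemma~\ref{lem_gates}(c) to register $1$ with $a_m=-i/(n+1)$. Take
\[
\rho=\sum_{k<m}|\bar b_k|+\frac{2(n+1)}{\chi^2}\sum_{i=0}^{n+1}|g(t_i)| .
\]
To verify \eqref{eq_rho}, assume $\bar c\ne0$ and put $\theta_j=\bar c_j/v_{mj}$. Then $\sum_jv_{mj}^2\theta_j=0$ and $\gamma=\sum_jv_{mj}^2\theta_j^+$. Hence
\[
\min_j\theta_j<0<\gamma\le\max_j\theta_j,\qquad
\gamma=\tfrac12v_m^\top|\bar c|\ge\tfrac\chi2\|\bar c\| .
\]
One of the $n+1$ intervals $(t_i,t_{i+1})$ contains no $\theta_j$. On it, $g(t)=\sum_jv_{1j}v_{mj}(\theta_j-t)^+$ has the constant slope $-v_1^\top I_Jv_m$, where $J=\{j:\theta_j\ge t_{i+1}\}$. The set $J$ is nonempty and proper. Thus
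\[
|g(t_i)|+|g(t_{i+1})|\ge\frac{\chi\gamma}{n+1}\ge\frac{\chi^2\|\bar c\|}{2(n+1)},
\]
which gives \eqref{eq_rho}.

\paragraph{Reading $\bar c$.} Put $\Omega=2/(\chi^2\delta_0)$. For a fixed vector $w$ in the span of $v_1$ and $v_2$, define
\[
\phi_w(d)=v_3^\top(\bar c+\Omega\rho w)^+-\Omega\rho\,v_3^\top w^+ .
\]
This function is accessible: reset registers $1,2,3$, add $\rho$ to registers $1$ and $2$, apply Lemma~\ref{lem_gates}(c) to register $3$, and subtract the multiple of $\rho$. Suppose that all $|w_i|\ge\chi^2/2$ and $\rho\ge\delta_0\|d\|$. Then $\Omega\rho|w_i|\ge|\bar c_i|$ for all $i$, so
\[
\phi_w(d)=\sum_{i:\,w_i>0}v_{3i}\bar c_i .
\]
Given $j$, let $w$ and $w'$ be the two vectors $v_{2j}v_1-v_{1j}v_2\pm\frac\chi2v_1$. For $i\ne j$, genericity gives $|v_{1i}v_{2j}-v_{1j}v_{2i}|\ge\chi$. So $w_i$ and $w'_i$ have the same sign and absolute value at least $\chi/2$. The $j$-th entries are $\pm\chi v_{1j}/2$. It follows that
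\[
\frac{\phi_w-\phi_{w'}}{\operatorname{sign}(v_{1j})\,v_{3j}}=\bar c_j\qquad\text{whenever }\rho\ge\delta_0\|d\| .
\]

\paragraph{Reading $\bar b$.} Only $\bar b_m$ in the positive case remains. Reset registers $1,2,m$, add $\rho$ to register $1$ and $\bar b_m$ to register $m$, and apply Lemma~\ref{lem_gates}(c) with $\theta=0$ to register $2$. This shows that
\[
v_2^\top(\Omega\rho v_1+\bar b_mv_m)^+-\Omega\rho\,v_2^\top v_1^+
\]
is accessible. When $\rho\ge\delta_0\|d\|$, it equals $\bar b_m\,v_2^\top I_Jv_m$ with $J=\{i:v_{1i}>0\}$. The coefficient of $\bar b_m$ is nonzero, so we may divide by it.

The function $\rho$ is a sum of $\mathcal O(n)$ terms of cost $\mathcal O(m)$, and each $\tilde d_i$ uses $\rho$ a bounded number of times. This gives the cost bound. \qed

\subsection{Proof of Lemma \ref{lem_circuit}}

We describe a routine on six mixed registers, named $\mathsf t$, $\mathsf{bit}$, $\mathsf{acc}$, $\mathsf{mem}$, $\mathsf{lo}$ and $\mathsf{hi}$. Each is reset before it is assigned a new value, so the output depends only on $d$. Since $m\ge8$, the routine avoids a seventh mixed register, and its output is accessible.

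The function $R=\|\tilde d\|_1$ is accessible. If $R=0$, every value below is $0$, and so is $f(\tilde d)$. Otherwise we measure all values in units of $R$. In these units, constants are accessible. For a mixed $l$ and a constant $a$, we can add $(\xi_l-a)^+$ to another register: subtract $a$ from $\xi_l$, add $(\xi_l+|\xi_l|)/2$ to the target, and add $a$ back to $\xi_l$. The same holds for $(a-\xi_l)^+$. Put $K=(N+1)^2$ and
\[
\psi(t)=(Kt+1)^+-(Kt)^+ .
\]
Then $\psi(t)=0$ for $t\le-1/K$ and $\psi(t)=1$ for $t\ge0$.

\paragraph{Extracting digits.} Suppose $\mathsf t$ holds a number $t\in[0,2^P)$ whose fractional part is at most $1-1/K$. For $p=P-1,\dots,0$, execute
\[
\mathsf{bit}\leftarrow\psi(\mathsf t-2^p),\qquad\mathsf t\leftarrow\mathsf t-2^p\,\mathsf{bit}.
\]
The fractional part of $\mathsf t$ never changes, so $\psi$ is never evaluated on $(-1/K,0)$. Thus $\mathsf{bit}$ runs through the binary digits of $\lfloor t\rfloor$. Any fixed linear combination of these digits can be accumulated in $\mathsf{acc}$ or $\mathsf{mem}$ along the way.

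\paragraph{One run.} Fix $r\in\{0,\dots,K-1\}$ and define
\[
t_i=2^q(\tilde d_i/R+1)+r/K,\qquad j_i=\lfloor t_i\rfloor\in\{0,\dots,2^{q+1}\}\qquad(i\in[N]).
\]
Call run $r$ {\it good} if every $t_i$ has fractional part at most $1-1/K$. The following description assumes that the run is good. A bad run executes the same instructions and returns some real number.

Number the wires $0,\dots,S-1$. We store the value of wire $w$ as the coefficient of $2^w$ in the integer $\mathsf{mem}$, which starts at $0$. First load each $t_i$ into $\mathsf t$, extract its digits, and add them to $\mathsf{mem}$ at the positions of the input wires. Next take the gates in order. For a gate with output wire $w$, copy $\mathsf{mem}$ into $\mathsf t$, extract its digits, and collect the sum of the two input bits of the gate in $\mathsf{acc}$. Their NAND is $\psi(1-\mathsf{acc})$, and we add $2^w$ times this value to $\mathsf{mem}$. Finally, extract the digits of $\mathsf{mem}$ once more and assemble the output in $\mathsf{acc}$. We write signed numbers in two's complement, so the output is linear in its digits.

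Since $|2^{-q}j_i-1-\tilde d_i/R|\le2^{-q}$, a good run returns $f(\tilde d/R)$ up to the error $e=\delta_1+L\sqrt N2^{-q}$.

\paragraph{Combining the runs.} For each $i$, at most one $r$ puts the fractional part of $t_i$ in $(1-1/K,1)$. So at most $N$ runs are bad. Divide the runs into $N+1$ groups of $N+1$. Take the minimum output in each group, and then the maximum of these minima. Every group contains a good run, so the result is at most $f(\tilde d/R)+e$. Some group contains only good runs, so the result is at least $f(\tilde d/R)-e$.

The running minimum and maximum are kept in $\mathsf{lo}$ and $\mathsf{hi}$. Each is initialized with its first term, and the updates are
\[
\mathsf t\leftarrow\mathsf{lo}-\mathsf{acc},\quad\mathsf{lo}\leftarrow\mathsf{lo}-\mathsf t^+
\qquad\text{and}\qquad
\mathsf t\leftarrow\mathsf{lo}-\mathsf{hi},\quad\mathsf{hi}\leftarrow\mathsf{hi}+\mathsf t^+ .
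\]
The routine has $\mathcal O(KS^2)$ instructions, each of cost $\poly(n)$. Returning to the original units and using the homogeneity of $f$ gives the stated error. \qed

\subsection{Proof of Lemma \ref{lem_reg}}\label{sec_reg}

(a) The objective in \eqref{eq_reg} is $\tau$-strongly convex, with gradient
\[
\tau\xi+\bar b-\tau^{-1}V^\top(\bar c+V\xi)^- .
\]
Setting it to zero gives homogeneity and the identity $V^\top x_\tau-\bar b=\tau\xi_\tau$. Any point lies within $1/\tau$ times its gradient norm of the minimizer. Applying this at $0$ gives the bound on $\|\xi_\tau\|$. Applying it at $\xi_\tau(d')$ gives $\|\xi_\tau(d)-\xi_\tau(d')\|\le2\|d-d'\|/\tau^2$.

(b) Let $\xi^*=V^\top s^*$. The vector $s_\tau+\tau x_\tau=s_\tau^+$ is nonnegative and orthogonal to $x_\tau$. Hence
\[
0\ge\langle x_\tau-x^*,\ s_\tau+\tau x_\tau-s^*\rangle
=\tau\langle\xi_\tau,\xi_\tau-\xi^*\rangle+\tau\langle x_\tau,x_\tau-x^*\rangle .
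\]
The equality uses $s_\tau-s^*=V(\xi_\tau-\xi^*)$ and $V^\top(x_\tau-x^*)=\tau\xi_\tau$. By Cauchy--Schwarz, $\|(x_\tau,\xi_\tau)\|\le\|(x^*,\xi^*)\|\le D$.

(c) Round $V$ to a dyadic matrix $\tilde V$ with $\|\tilde V-V\|\le\zeta\le1$. The gradient at $\xi_\tau(d)$ changes by at most $\zeta(\|d\|+3\|\xi_\tau\|)/\tau\le7\zeta\|d\|/\tau^3$. So the minimizer moves by at most $7\zeta\|d\|/\tau^4$. On the grid this is below $\delta_1/2$ when the entries of $\tilde V$ have $\mathcal O(\log(n/(\tau\delta_1)))$ bits. The rounded problem is equivalent to the rational convex quadratic program
\[
\min_{\xi,x}\ \frac\tau2\|\xi\|^2+\bar b^\top\xi+\frac\tau2\|x\|^2\qquad\text{s.t.}\quad\bar c+\tilde V\xi+\tau x\ge0 .
\]
Such programs can be solved exactly in time polynomial in their encoding length \citep{ktk}. Round the solution to accuracy $\delta_1/2$. A polynomial-time algorithm on inputs of a fixed length can be converted, in polynomial time, into a NAND circuit of polynomial size. \qed

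\subsection{Proof of Theorem \ref{thm_main}(ii)}

We first express genericity by polynomials. Put $\pi_k=\prod_{l\ne k}(\lambda_k-\lambda_l)$.

\begin{lem}\label{lem_poly}
There are polynomials $\Delta_0$ and $\Delta_E$, for $E\in\mathcal E$, in the entries of $A$, with integer coefficients and degree at most $4m^3$, such that $\Delta_0=\prod_k\pi_k$ and, whenever $\Delta_0\neq0$,
\[
\Delta_E=\prod_{k\ne l}\pi_k\pi_l\,(u_k^\top AEA^\top u_l)^2=\prod_{k\ne l}\pi_k\pi_l\lambda_k\lambda_l\,(v_k^\top Ev_l)^2 .
\]
In particular, a matrix of rank $m$ is generic if and only if none of these polynomials vanishes.
\end{lem}

\begin{proof}
Let $Q=AEA^\top$ and $C_k=\adj(\lambda_kI-AA^\top)$. Define $\Delta_E=\prod_{k\ne l}\operatorname{tr}(C_kQC_lQ^\top)$. Both $\Delta_0$ and $\Delta_E$ are integer polynomials in $A$ and the $\lambda_k$, and they are symmetric in the $\lambda_k$. So they are integer polynomials in $A$. They are homogeneous of degrees $2m(m-1)$ and $4m^2(m-1)$. When the $\lambda_k$ are distinct, $C_k=\pi_ku_ku_k^\top$, which gives the formula.
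\end{proof}

In the rest of this subsection, $\poly$ denotes a polynomial in the encoding length of $(A,\beta,\epsilon)$. The numbers $\det(AA^\top)$, $\Delta_0$ and $\Delta_E$ are nonzero rationals with denominators at most $2^{\poly}$. Each is a product of polynomially many factors of size at most $2^{\poly}$. Hence every $\lambda_k$, every gap $|\lambda_k-\lambda_l|$ and every $|v_k^\top Ev_l|$ is at least $2^{-\poly}$. We may therefore take $\chi=2^{-\poly}$. Because of the gaps, the SVD can be computed to polynomially many bits in polynomial time.

The construction in part (i) starts from a list of instructions and expands it in rounds. It passes through Lemmas~\ref{lem_circuit}, \ref{lem_read}, \ref{lem_borrow}, \ref{lem_gates} and~\ref{lem_sim}, and the number of rounds is bounded by an absolute constant. In each round, an instruction is replaced by a list of simpler ones, either exactly or with a small parameter $h$. All lists have polynomial length.

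Suppose that all coefficients and Lipschitz constants in the current list are at most $2^{\poly}$. This holds for the first list. Indeed, the Lipschitz constant of an accessible function is bounded by a product over the routine that defines it, and these definitions are nested to bounded depth. The formulas in the proofs of Lemmas~\ref{lem_sim}--\ref{lem_borrow} show that each replacement has error at most $2^{\poly}h\|(\xi,d)\|$. The later instructions of the current list multiply this error by at most $2^{\poly}$. So a power of two $h=2^{-\poly}$ achieves any required accuracy $2^{-\poly}$. The new coefficients and Lipschitz constants are again at most $2^{\poly}$. This includes the numbers $1/h_i\le h^{-S}$ in Lemma~\ref{lem_sim}.

After boundedly many rounds, we have real stepsizes of size at most $2^{\poly}$. They are given by explicit arithmetic expressions of polynomial size in rational numbers and the entries of the SVD. All intermediate values in these expressions, and the reciprocals of all divisors, are at most $2^{\poly}$. So the stepsizes can be computed to polynomially many bits in polynomial time.

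On stepsizes of this size, the last iterate of \eqref{eq_pd} is Lipschitz in the stepsizes with constant $2^{\poly}\|(b,c)\|\le2^{\poly}D$. Carry out the construction for $\epsilon/2$ and round the stepsizes to polynomially many bits. Then \eqref{eq_kkt} holds. \qed

\subsection{Proof of Theorem \ref{thm_scaling}}

Substitute $\diag(p)A\diag(q)$ into the polynomials of Lemma~\ref{lem_poly}. There are at most $2^{n+1}$ of them, each of degree at most $8m^3$ in $(p,q)$. It suffices to show that none is identically zero. The last assertion of the theorem then follows as well, because a Vandermonde matrix with distinct positive nodes satisfies the hypotheses.

\paragraph{Step 1: the column scaling.} Write $B=A\diag(q)$ and $G=BB^\top$. We choose $q>0$ such that
\begin{equation}\label{eq_q}
G_{ij}\ne0\ \text{ for all adjacent rows }i,j,\qquad BEB^\top\notin\R G\ \text{ for all }E\in\mathcal E .
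\end{equation}
For adjacent rows, $G_{ij}$ is a nonzero polynomial in $q$. If $E$ is skew-symmetric, then so is $BEB^\top$, and it is nonzero because the columns are pairwise independent. If $E=I_J$, it is enough that $BI_JB^\top$ and $BI_{[n]\setminus J}B^\top$ be linearly independent. They are independent at $q=e_i+e_j$ with $i\in J$ and $j\notin J$, and hence for almost every $q$. So a suitable $q$ exists, and we fix it.

\paragraph{Step 2: irreducibility.} Treat $\zeta_i=p_i^2$ as indeterminates, and put $H=\diag(\zeta)$ and $P=\det(\lambda I-HG)$. The polynomial $P$ is homogeneous and monic in $\lambda$. It has degree one in each $\zeta_i$, and it is not divisible by $\lambda$.

Suppose $P=P_1P_2$ nontrivially in $\R[\lambda,\zeta]$. Then each factor contains some $\zeta_i$, and each $\zeta_i$ occurs in exactly one factor. By connectedness, there are $\zeta_i$ in $P_1$ and $\zeta_j$ in $P_2$ with $G_{ij}\ne0$. Set $\lambda=1$ and all other variables to $0$. Then
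\[
(1-G_{ii}\zeta_i)(1-G_{jj}\zeta_j)-G_{ij}^2\zeta_i\zeta_j
\]
is a function of $\zeta_i$ times a function of $\zeta_j$. This forces $G_{ij}=0$, a contradiction. By Gauss's lemma, $P$ is irreducible over $\R(\zeta)$. Its roots are therefore distinct, and its Galois group is transitive on them.

\paragraph{Step 3: double transitivity.} We use the following classical fact \citep[Section 8.10]{vdw}. Let a monic polynomial over a unique factorization domain have distinct roots modulo a prime ideal. Then the Galois group of the reduction is a subgroup of the original Galois group, as a permutation group on suitably numbered roots.

Choose a row $i$ whose removal leaves the rows connected, for example a leaf of a spanning tree. Modulo $\zeta_i$, the polynomial $P$ is $\lambda$ times the analogous polynomial for the other $m-1$ rows. By Step 2, the latter is irreducible, and $0$ is not one of its roots. So the Galois group of $P$ has a subgroup that fixes one root and is transitive on the rest. Hence it is transitive on ordered pairs of distinct roots.

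\paragraph{Step 4: nonvanishing.} Let $Y=[y_1,\dots,y_m]$ be a matrix of eigenvectors of $HG$ over the splitting field of $P$. Fix $E\in\mathcal E$ and put $Q=BEB^\top$. The Galois group permutes the $y_k$ up to scalars. By Step 3, the numbers $y_k^\top Qy_l$ with $k\ne l$ are either all zero or all nonzero.

Suppose they are all zero. Since $GHG$ is symmetric, $Y^\top GY$ is diagonal too. Then $X=G^{-1}Q$ is diagonalized by $Y$, so it commutes with $HG$. Comparing the coefficients of $\zeta_i$ gives
\[
Xe_ie_i^\top G=e_ie_i^\top GX\qquad\text{for every }i .
\]
This implies that $X$ is diagonal and that $X_{ii}G_{ij}=G_{ij}X_{jj}$. By connectedness, $X$ is a multiple of the identity, which contradicts \eqref{eq_q}.

Thus $y_k^\top Qy_l\ne0$ for all $k\ne l$. Let $\hat A=\diag(p)B$. Over an algebraic closure of $\R(p)$, the symmetric matrix $\hat A\hat A^\top$ has the same distinct eigenvalues as $HG$. Its eigenvectors are $\hat u_k=\diag(p)^{-1}y_k$, and $\hat u_k^\top\hat AE\hat A^\top\hat u_l=y_k^\top Qy_l$. The $\hat u_k$ form an orthogonal basis, so they can be normalized, and the first formula of Lemma~\ref{lem_poly} holds over this field. It shows that $\Delta_0(\hat A)$ and $\Delta_E(\hat A)$ are nonzero polynomials in $p$. \qed

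\subsection{Proof of Corollary \ref{cor_all}}

The columns of the matrix in \eqref{eq_ext} are $(Ae_j,e_j,0)$, $(0,-e_j,1)$ and $(0,0,-1)$. They are pairwise independent, the rows are connected, and the row rank is full. The extended LP has the same feasible $x$ and the same value as \eqref{eq_lp}. If $(y,y',y'')$ is dual feasible for it, then $y'\le y''\mathbf 1\le0$ and $c+A^\top y\ge-y'\ge0$. So its optimal pairs project to optimal pairs of \eqref{eq_lp}.

Let the extended matrix have size $m'\times n'$. Draw the scaling factors independently and uniformly from $2^{2n'+4}(m')^3$ equally spaced points of $[1,2]$. By Theorem~\ref{thm_scaling} and the Schwartz--Zippel lemma, the rescaled matrix is generic with probability at least $1-2^{-n'}\ge 1-2^{-n}$. Assume this event, and abort the computation if it exceeds its time bound.

The optimal pairs of the rescaled LP form a polyhedron, defined by primal feasibility, dual feasibility and zero duality gap. This system has polynomial encoding length. Hence it has a solution of norm at most $2^{\poly}$, and the distance from any point to it is at most $2^{\poly}$ times the largest constraint violation \citep{hoffman}, \citep[Chapter 10]{schrijver}. Both bounds are uniform in $(b,c)$. Apply Theorem~\ref{thm_main}(ii) with accuracy $2^{-\poly}\epsilon$. Undoing the rescaling changes distances by a factor of at most $2$.

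Finally, each iteration increases the size of the iterate and its common denominator by a factor of at most $2^{\poly}$. So all iterates have polynomial encoding length. \qed

\section{Related Works}

\paragraph{Stepsize design.} The closest work is \citep{zrl}, from which we take the framework and the iteration. Its rule uses one stepsize for both variables and only the extreme singular values of $A$. It performs well in experiments, and its guarantee concerns the unprojected iteration. Polynomial filters for stepsize design go back to \citet{young}. For general convex functions, the silver stepsizes \citep{silver} extend to proximal gradient descent \citep{bok}, and recent lower bounds show that their exponent is optimal for gradient descent with predetermined stepsizes \citep{yeliu,jeong}. \citet{sambharya} learn hyperparameter sequences for parametric families of problems.

\citet{slingshot} introduced negative and asymmetric stepsizes for gradient descent-ascent. Their paired steps reduce an unconstrained bilinear problem to a polynomial iteration. Our move $\mathsf L_\alpha$ is a version of that idea which survives the projection. {\bf The main difference is that we use the projection to compute.} This replaces a power of the condition number by a polynomial in the dimension.

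\paragraph{First-order methods for LP.} Restarted primal-dual hybrid gradient converges linearly at a rate governed by sharpness \citep{restart}, and it underlies the solver PDLP \citep{pdlp}. Its complexity has been refined through geometric condition measures \citep{xiong}. \citet{cole} combine a fast gradient method with variable fixing and obtain a bound polynomial in the circuit imbalance of $A$. This is polynomial time for totally unimodular matrices. These methods are far more practical than our rule, but their bounds can be exponential in the input length for general $A$.

\paragraph{Computation in dynamical systems and networks.} The devices in Lemma~\ref{lem_circuit} are known. Storing a computation in the digits of a real number appears in \citep{siegelmann}, digit extraction in \citep{bartlett}, and the use of shifted copies to remove transition regions in \citep{lu}. Lemma~\ref{lem_borrow} adapts the compute-and-uncompute method of \citet{bennett}, in the spirit of catalytic computation \citep{catalytic}.

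\citet{abbe} show that stochastic gradient descent can emulate efficient learning algorithms on a specially designed network. ReLU networks of polynomial size can compute maximum flows \citep{hertrich}, and more generally the optimal values of tractable linear optimization problems over integral polytopes \citep{vef}. {\bf In those works the program is stored in freely chosen weights.} Here the weights are the entries of the given matrix $A$, and the program has to fit in two scalars per iteration. To our knowledge, the resulting gates (Lemmas~\ref{lem_sim}, \ref{lem_gates} and~\ref{lem_read}) and Theorems~\ref{thm_main} and~\ref{thm_scaling} are new.

\section{Conclusion}

For a generic constraint matrix with at least $8$ rows, predetermined signed stepsizes take the projected primal-dual method from the origin to relative KKT error $\epsilon$ in $\poly(n,\log(1/\epsilon))$ iterations, for all solvable $(b,c)$ at once. A reformulation and a random diagonal rescaling extend this to every LP of full row rank. Thus the form of the iteration does not by itself force a dependence on the condition number.

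The construction has clear limits. The polynomial has high degree, the stepsizes span exponentially many scales, and nothing is claimed about intermediate iterates or fixed-precision arithmetic. We also do not know whether a polynomial horizon is possible with nonnegative stepsizes, with the tied stepsizes $\eta_t=\nu_t$ of \citep{zrl}, or from an arbitrary warm start. For applications, the main open question is how much of the gain remains when the rule must be numerically stable.

\end{document}
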